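# When Is Single Strategy Concentration Enough for Offline Zero-Sum Markov Games?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the dataset assumption for offline two-player zero-sum Markov games can be weakened. Cui and Du (2022a) showed that covering the Nash equilibrium (NE) is not enough. They introduced unilateral concentration, which also covers every deviation by one player. We determine the scope of their impossibility result. Among games with a unique NE and positive transition probabilities, which is almost all games, covering the NE alone suffices if and only if the action pairs explored at each state form a rectangle. This always holds when the two players explore independently.

The weaker assumption has a quadratic price. We prove that an $\epsilon$-approximate NE requires $\Omega(DC^2SH^6/(\Delta^2\epsilon^2))$ trajectories. Here $C$ measures the coverage of the NE actions, $D$ the dependence between the exploring players, and $\Delta$ the margin of the NE. A new value iteration algorithm matches this bound up to a logarithm for pure equilibria, and matches it in $D,C,S,\epsilon$ for mixed ones. It also has polynomial sample complexity in smoothed games.

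## 1 Introduction

Offline multi-agent reinforcement learning (RL) aims to find good strategies from a fixed record of past play. Its basic model is the two-player zero-sum Markov game, and its basic question is what the record must contain.

For one agent, it is enough to cover an optimal policy (Rashidinejad et al., 2021; Xie et al., 2021). Cui and Du (2022a) proved that the analogue for games, *single strategy concentration*, is insufficient. They replaced it with *unilateral concentration*: the data cover $(\mu^*,\nu)$ and $(\mu,\nu^*)$ for an NE $(\mu^*,\nu^*)$ and all strategies $\mu,\nu$. This has become the standard assumption, and it is commonly described as necessary.

Their hard instance has a special feature. Its dataset contains exactly three of the four entries of a $2\times2$ game, and two players who randomize independently cannot produce such a dataset. Yet independence is natural when the record comes from opponents. It is also the case in which unilateral concentration is most demanding: if every action of each player must appear, then every action *pair* must appear, at every state on the equilibrium path. This leads to the following question.

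> *For which exploration policies is it enough to cover the NE, and how many samples are then needed?*

### 1.1 Main Contributions

- First, we characterize these exploration policies. For games with a unique NE and positive transition probabilities, single strategy concentration permits learning **if and only if the explored action pairs form a rectangle at each state** (Corollary 4.2). So the impossibility result of Cui and Du extends to every non-rectangular support, and to no other. With a rectangular support, actions outside the support of the NE need never be observed.

- Second, we prove the lower bound
$$n=\Omega\left(\frac{D\,C^2SH^6}{\Delta^2\epsilon^2}\right)$$
for games with $S$ states and horizon $H$ (Theorem 3.2). Independent exploration has $D=1$, and a non-rectangular support has $D=\infty$. The bound is **quadratic** in the coverage coefficient. The optimal rates in single-agent RL, and in games under unilateral concentration, are linear in theirs.

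- Third, we show that this lower bound is **tight in all six parameters** for pure equilibria, up to a logarithm (Theorem 4.4). For mixed equilibria with supports of size at most $k$, our upper bound is larger by a factor $k^2H^2$, and the numbers of actions enter only through a logarithm. After a small random perturbation of an arbitrary game, no margin assumption is needed (Theorem 4.5).

**Main Techniques.** Suppose one candidate NE uses a rare column and another uses a rare row. Both can be well covered, while the only entry that tells them apart is doubly rare. This is the source of $C^2$. Our lower bound places $\Theta(SH)$ such comparisons in one game, and an unexplored action punishes each wrong guess.

For the upper bound, we charge the uncertainty of each action pair to the player whose action is rarer. The resulting bonus is a row term plus a column term, so one matrix game penalizes both players. Its solution is good against the opponent's equilibrium actions, and uniqueness then forces it to be close to the NE.

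### 1.2 Related Work

**Offline zero-sum Markov games.** Cui and Du (2022a) and Zhong et al. (2022) introduced unilateral coverage. Cui and Du (2022b) and Yan et al. (2022) improved the dependence on the numbers of actions from $AB$ to $A+B$, and Yan et al. proved a matching lower bound for a clipped coefficient. Recent work on regularized games and on asymmetric information keeps a unilateral condition (Zhang et al., 2026; Chen et al., 2026; Liu et al., 2026). The unilateral coefficient, clipped or not, is infinite as soon as one action is missing at the initial state. Zhang et al. (2023) relax the condition by using confidence intervals for the values of deviations. Remark 4.3 explains why such intervals cannot give our guarantee.

The closest negative result is due to Huang et al. (2024). They rule out guarantees based only on single policy concentrability for preference games, where the two responses are drawn independently. Their statement assumes no margin, and our lower bound likewise diverges as $\Delta\to0$. Our bonus is related in spirit to their $\chi^2$ regularization. Freihaut et al. (2025) study imitation of an exact NE and show that states reached by deviations must be covered. Our coefficient $C$ weights states for the same reason, but our data need not come from experts.

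**Unique equilibria.** It is classical that a unique NE is determined by the submatrix on its support (Bohnenblust et al., 1950). Our margin is a variant of the error-bound constants of Wei et al. (2021). Anagnostides and Sandholm (2024) prove that a related constant is inverse polynomial under Gaussian smoothing, in the framework of Spielman and Teng (2004). Lemma D.1 is a version of their result for our margin and for bounded noise.

**Offline single-agent RL.** Wang et al. (2022) study gap-dependent bounds. We adapt the two-fold subsampling of Li et al. (2024) to remove the dependence between time steps.

## 2 Preliminaries

### 2.1 Zero-Sum Markov Games and the Margin

A game has $S$ states, $A$ actions for the max player, $B$ actions for the min player, horizon $H$ and a fixed initial state $s_1$. Its transitions $P_h(\cdot|s,a,b)$ and deterministic rewards $r_h(s,a,b)\in[0,1]$ are unknown. A *bandit game* has $H=1$.

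For Markov strategies $\mu,\nu$, let $V_h^{\mu,\nu}(s)$ be the expected total reward from state $s$ at step $h$. The duality gap is
$$\mathrm{Gap}(\mu,\nu)=\max_{\mu'}V_1^{\mu',\nu}(s_1)-\min_{\nu'}V_1^{\mu,\nu'}(s_1).$$

Set $V^*_{H+1}=0$ and $Q_h^*=r_h+P_hV^*_{h+1}$, and let $V_h^*(s)$ be the value of the *stage game* $Q_h^*(s,\cdot,\cdot)$. We say that the game has a *unique NE* if every stage game has exactly one NE $(\mu_h^*(s),\nu_h^*(s))$. These form the NE $\pi^*=(\mu^*,\nu^*)$ of the Markov game. Let $k$ be the largest support size of any $\mu_h^*(s)$ or $\nu_h^*(s)$. The NE is *pure* if $k=1$.

For a matrix $Q$, write $Q(\mu,\nu)=\mu^\top Q\nu$. We write $\mathrm{TV}$ for total variation distance.

**Definition 2.1 (Margin).** A matrix game $Q$ with value $v$ and unique NE $(\mu^*,\nu^*)$ has margin $\Delta$ if, for all $\mu$ and $\nu$,
$$\min_{\nu'\le2\nu^*}Q(\mu,\nu')\le v-\Delta\,\mathrm{TV}(\mu,\mu^*),\qquad \max_{\mu'\le2\mu^*}Q(\mu',\nu)\ge v+\Delta\,\mathrm{TV}(\nu,\nu^*).$$
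Here $\mu',\nu'$ are distributions and the constraints are coordinatewise. A Markov game has margin $\Delta$ if all its stage games do.

For a pure NE $(a^*,b^*)$, this is the usual action gap:
$$Q(a,b^*)\le Q(a^*,b^*)-\Delta\ \ (a\ne a^*),\qquad Q(a^*,b)\ge Q(a^*,b^*)+\Delta\ \ (b\ne b^*).\tag{1}$$
Conversely, (1) with $\Delta>0$ makes $(a^*,b^*)$ the unique NE, because every optimal strategy must be a best response to it.

**Lemma 2.2.** (i) Every game with a unique NE has a positive margin. (ii) If the margin is $\Delta>0$ and $k\ge2$, then $k\le2H/\Delta$.

The proof is in Appendix A.

### 2.2 Offline Data and Coverage

The dataset consists of $n$ independent trajectories from a Markov exploration policy $\rho_h(a,b|s)$, which may correlate the two players. Let $d_h^\pi(s,a,b)$ be the probability of $(s,a,b)$ at step $h$ under $\pi$.

**Notations.** Dropping an argument means summing over it, as in $d_h^\rho(s,a)$ or $\rho_h(b|s)$. We set $0/0=0$.

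**Assumption 2.3 (Single strategy concentration; Cui and Du, 2022a).**
$$C_0:=\max_{h,s,a,b}\frac{d_h^{\pi^*}(s,a,b)}{d_h^\rho(s,a,b)}<\infty.$$

An opponent can steer the game toward states that $\pi^*$ rarely visits, so finite-sample bounds must weight states accordingly. Let $\Pi_1$ be the set of Markov strategy pairs in which, at each $(h,s)$, at least one player follows $\pi^*$. Put $\bar d_h(s)=\max_{\pi\in\Pi_1}d_h^\pi(s)$.

**Definition 2.4 (Concentrability and dependence).**
$$C:=\max_{h,s,a,b}\frac{\bar d_h(s)\,\mu_h^*(a|s)\,\nu_h^*(b|s)}{d_h^\rho(s,a,b)},\qquad D:=\max_{h,s:\,d_h^\rho(s)>0}\ \max_{a,b}\frac{\rho_h(a|s)\,\rho_h(b|s)}{\rho_h(a,b|s)}.$$

The coefficient $C$ asks only for equilibrium action pairs. Always $C_0\le C$, with equality in bandit games. If all transition probabilities are at least $p_{\min}$, then $C\le C_0/p_{\min}$.

We have $D=1$ exactly when the players explore independently at every visited state. We have $D<\infty$ exactly when the support of $\rho_h(\cdot,\cdot|s)$ at every visited state is a *rectangle*, that is, a product of a set of rows and a set of columns.

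## 3 Impossibility Results

We begin with the instance of Cui and Du (2022a, Theorem 3.3 and Remark 3.4), placed inside an arbitrary exploration policy.

**Proposition 3.1.** Fix $a_1\ne a_2$ and $b_1\ne b_2$. There are two bandit games with margin $1/4$, whose unique equilibria are $(a_1,b_1)$ and $(a_2,b_2)$, with the following property. For every $\rho$ and every algorithm, in one of the two games,
$$\mathbb P(\mathrm{Gap}\ge1/4)\ge\tfrac12\big(1-\rho(a_2,b_1)\big)^n.$$

*Proof.* In both games set $r(a_1,b_1)=1/4$, $r(a_1,b_2)=1/2$ and $r(a_2,b_2)=3/4$. Set $r(a_2,b_1)=0$ in game 1 and $r(a_2,b_1)=1$ in game 2. The other entries in rows $a_1,a_2$ equal $1$, and all remaining entries equal $0$.

In game $i$, the pair $(a_i,b_i)$ satisfies (1) with $\Delta=1/4$. Hence
$$\mathrm{Gap}_i(\mu,\nu)\ge r(a_i,\nu)-r(\mu,b_i)\ge\tfrac14\big(2-\mu(a_i)-\nu(b_i)\big).$$
The two gaps sum to at least $1/2$, so every output has gap at least $1/4$ in one game. The games produce the same dataset unless $(a_2,b_1)$ is sampled. Therefore the two failure probabilities sum to at least $(1-\rho(a_2,b_1))^n$. ∎

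This has two consequences. First, a non-rectangular support contains some $(a_1,b_1)$ and $(a_2,b_2)$ but not $(a_2,b_1)$. Both equilibria are then covered, and no amount of data helps.

Second, for $\alpha\le1/2$ consider
$$\rho^\alpha=\begin{pmatrix}\alpha-\alpha^2/D&1-2\alpha+\alpha^2/D\\ \alpha^2/D&\alpha-\alpha^2/D\end{pmatrix}.\tag{2}$$
Row 2 and column 1 each have probability $\alpha$. The distribution is a mixture of the product of its marginals, with weight $1/D$, and another coupling of these marginals. So its dependence is at most $D$. For $C\ge4$ and $\alpha=2/C$, both diagonal entries have probability at least $1/C$, while the entry $(2,1)$ has probability $4/(DC^2)$. Thus $\Omega(DC^2)$ samples are needed already in bandit games.

Our main lower bound gives the full price in Markov games.

**Theorem 3.2.** There is an absolute constant $c>0$ such that the following holds. Let $S\ge4$, $A\ge2$, $B\ge3$, $H\ge12$, $C\ge48$, $D\ge1$, $0<\Delta\le1/10$ and $0<\epsilon\le2^{-13}H$. Suppose that
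$$n\le c\,\frac{DC^2SH^6}{\Delta^2\epsilon^2}.$$
Then for every algorithm, even one that knows $\rho$, there are a game and an exploration policy such that:

- the game has a unique pure NE with margin $\Delta$;
- the concentrability is at most $C$ and the dependence is at most $D$;
- the output satisfies $\mathrm{Gap}>\epsilon$ with probability at least $1/4$.

*Proof Sketch.* In each of $\Theta(H)$ rounds, equilibrium play leaves a hub state with probability $\lambda\asymp\epsilon/H^2$ and enters one of $\Theta(S)$ test states. Each test state hides which of two diagonal entries is the NE. An unexplored column makes the wrong row cost $\Omega(H)$, so a constant fraction of wrong guesses gives a gap of order $\lambda H^2$.

The exploration policy enters the test states with constant probability. It can therefore use (2) there with $\alpha\asymp\lambda/C$. The hidden bit affects the data only through the entry $(2,1)$, where it shifts a transition probability by $\Theta(\Delta/H)$. Detecting this shift requires $n\alpha^2/(DS)\gtrsim H^2/\Delta^2$. Appendix B gives the full proof. ∎

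## 4 Provably Efficient Algorithm under Single Strategy Concentration

We now show that these lower bounds describe the only obstacles to learning.

### 4.1 Nash Value Iteration with a Separable Bonus

Assume that $n$ is even, and let $\iota=\log(10HSAB/\delta)$. Split the trajectories into two halves, with visit counts $N_h^0$ and $N_h^1$. From the first half, define
$$N_h(s,a,b)=\max\Big\{0,\Big\lfloor \tfrac14N_h^0(s,a,b)-2\iota\Big\rfloor\Big\},\qquad \beta_h(s,a,b)=H\min\Big\{1,\sqrt{\iota/N_h(s,a,b)}\Big\},$$
with $\beta_h=H$ when $N_h=0$.

If $1\le N_h(s,a,b)\le N_h^1(s,a,b)$, let $\hat r_h(s,a,b)$ be the observed reward. Let $\hat P_h(\cdot|s,a,b)$ be the empirical distribution of the first $N_h(s,a,b)$ transitions from this tuple in the second half. Otherwise set both to zero.

The bonus of each pair is charged to its rarer action:
$$\begin{aligned}p_h(s,a)&=\max\{\beta_h(s,a,b):\ b\text{ with }N_h^0(s,b)\ge N_h^0(s,a)\},\\ q_h(s,b)&=\max\{\beta_h(s,a,b):\ a\text{ with }N_h^0(s,a)\ge N_h^0(s,b)\},\end{aligned}$$
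where $\max\emptyset=0$. By construction,
$$\beta_h(s,a,b)\le p_h(s,a)+q_h(s,b).\tag{3}$$

> **Algorithm 1: Separable-Bonus Nash Value Iteration**
>
> **Input:** the dataset and a failure probability $\delta$.
>
> Set $\hat V_{H+1}=0$. For $h=H,\dots,1$ and each state $s$:
>
> 1. Set $\tilde Q_h(s,a,b)=(\hat r_h+\hat P_h\hat V_{h+1})(s,a,b)-p_h(s,a)+q_h(s,b)$.
> 2. Compute an NE $(\hat\mu_h(s),\hat\nu_h(s))$ of the matrix game $\tilde Q_h(s,\cdot,\cdot)$.
> 3. Let $\hat V_h(s)$ be its value, clipped to $[0,H-h+1]$.
>
> **Output:** $(\hat\mu,\hat\nu)$.

The algorithm solves $SH$ matrix games. It is not given $\rho$, $C$, $D$, $k$ or $\Delta$.

**Theorem 4.1.** Suppose the game has a unique NE with margin $\Delta$, and $C,D<\infty$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\mathrm{Gap}(\hat\mu,\hat\nu)\le\frac{768\,kCH^4}{\Delta}\sqrt{\frac{DS\iota}{n}}.$$

*Proof Sketch.* A row is charged only for columns that are about as frequent or more so. Such pairs have probability of order at least $\rho_h(a|s)^2/D$, so the equilibrium actions receive small charges. By (3), the penalized game underestimates a payoff by at most twice its row charge and overestimates it by at most twice its column charge. It follows that $\hat\mu_h(s)$ nearly secures the value against every $\nu\le2\nu_h^*(s)$. The margin turns this into closeness to $\mu_h^*(s)$, which also protects against columns that were never observed. Appendix C gives the full proof. ∎

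Call a game *regular* if it has a unique NE and all its transition probabilities are positive. Lebesgue-almost every game is regular (Appendix D). Call $\rho$ *sufficient* if some algorithm has $\mathrm{Gap}\to0$ in probability, as $n\to\infty$, on every regular game for which Assumption 2.3 holds.

**Corollary 4.2.** An exploration policy is sufficient if and only if its support is a rectangle at $(1,s_1)$ and at every $(h,s)$ with $h\ge2$.

*Proof.* Suppose the supports are rectangles, so that $D<\infty$. Positive transitions and Assumption 2.3 give $C<\infty$, and Lemma 2.2 gives $\Delta>0$. Apply Theorem 4.1 with $\delta=1/n$.

Now suppose the support at one such $(h,s)$ is not a rectangle. Make all transitions uniform. At $(h,s)$, use the two reward matrices of Proposition 3.1, with $(a_1,b_1),(a_2,b_2)$ in the support and $(a_2,b_1)$ outside it. Elsewhere, use common rewards that satisfy (1) at some explored pair.

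Both games are regular, satisfy Assumption 2.3 and generate the same data. Actions do not affect transitions, so the duality gap is the sum of the stage gaps weighted by the state probabilities. Every output therefore has gap at least $1/(4S)$ in one of the two games. ∎

**Remark 4.3.** This guarantee cannot be certified from the data alone. Take a bandit game with value $v<1$, a covered NE and an unexplored row. Replacing that row by ones leaves the data unchanged, but gives the original NE a gap of at least $1-v$. So a bound that holds for all games consistent with the data, as pessimistic confidence bounds do, cannot tend to zero here. Theorem 4.1 uses the coverage assumption itself to exclude the modified game.

### 4.2 Minimax Optimal Sample Complexity

When the NE is pure, small errors leave the output at a state unchanged. A maximal inequality then saves a factor $H$.

**Theorem 4.4.** In the setting of Theorem 4.1, suppose the NE is pure. With probability at least $1-\delta$, Algorithm 1 satisfies
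$$\mathrm{Gap}(\hat\mu,\hat\nu)\le\frac{512\,CH^3}{\Delta}\sqrt{\frac{DS\iota}{n}}.$$

The proof is in Appendix C. Throughout the parameter range of Theorem 3.2, the minimax sample complexity for pure equilibria is therefore
$$\widetilde\Theta\left(\frac{DC^2SH^6}{\Delta^2\epsilon^2}\right).$$
If mixed equilibria are allowed and $H,\Delta$ are fixed, Theorem 4.1 and Lemma 2.2(ii) show that it is $\widetilde\Theta(DC^2S/\epsilon^2)$, for any numbers of actions.

### 4.3 Smoothed Games

Theorem 3.2 shows that the margin cannot be removed in the worst case. Very small margins, however, do not survive noise. Given any game $(\bar P,\bar r)$ and $\sigma\in(0,1]$, define its *$\sigma$-smoothing* by
$$P_h(s'|s,a,b)=(1-\sigma)\bar P_h(s'|s,a,b)+\sigma/S,\qquad r_h=(1-\sigma)\bar r_h+\sigma U_h,$$
where the entries $U_h(s,a,b)$ are independent and uniform on $[0,1]$.

**Theorem 4.5.** With probability at least $1-\delta$, the smoothed game has a unique NE with margin
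$$\Delta=\frac{(\sigma\delta)^3}{400\,S^3H^5(A+B)^{14}}.$$
On this event, let $\rho$ be any exploration policy satisfying Assumption 2.3 and $D<\infty$, possibly chosen after the perturbation. Then Algorithm 1 has gap at most $\epsilon$, with probability at least $1-\delta$, once
$$n\ge\frac{DC_0^2}{\epsilon^2}\cdot\mathrm{poly}(S,A,B,H,1/\sigma,1/\delta).$$

The proof is in Appendix D. The factor $DC_0^2$ cannot be improved. For $\sigma\le1/10$, smoothing the two games of Proposition 3.1 with the same noise preserves their equilibria with margin $1/8$, and the argument based on (2) still applies.

## 5 Conclusion

For almost every zero-sum Markov game, the failure of single strategy concentration comes from correlated exploration that leaves a hole in a rectangle. Without such holes, it is enough to cover the NE. The cost is a squared coverage coefficient and a dependence on the margin, and both are unavoidable.

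Two questions remain open. For mixed equilibria, our upper and lower bounds differ by a factor $k^2H^2$, up to a logarithm. We have also not optimized the polynomial in Theorem 4.5.

## References

- I. Anagnostides and T. Sandholm (2024). Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636.
- H. F. Bohnenblust, S. Karlin and L. S. Shapley (1950). Solutions of discrete, two-person games. *Contributions to the Theory of Games I*.
- C. Chen, Y. Zhang, X. Liu, Z. Xie, S. D. Liu and N. Jiang (2026). Offline two-player zero-sum Markov games with KL regularization. arXiv:2605.13025.
- Q. Cui and S. S. Du (2022a). When is offline two-player zero-sum Markov game solvable? arXiv:2201.03522.
- Q. Cui and S. S. Du (2022b). Provably efficient offline multi-agent reinforcement learning via strategy-wise bonus. arXiv:2206.00159.
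- T. Freihaut, L. Viano, E. Nevali, V. Cevher, M. Geist and G. Ramponi (2025). Rate optimal learning of equilibria from data. arXiv:2510.09325.
- A. J. Goldman and A. W. Tucker (1956). Theory of linear programming. *Linear Inequalities and Related Systems*.
- A. Huang, W. Zhan, T. Xie, J. D. Lee, W. Sun, A. Krishnamurthy and D. J. Foster (2024). Correcting the mythos of KL-regularization. arXiv:2407.13399.
- G. Li, L. Shi, Y. Chen, Y. Chi and Y. Wei (2024). Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*.
- S. D. Liu, C. Chen, J. Wang and D. Simchi-Levi (2026). Pessimistic minimax learning for public-private information games under unilateral coverage. arXiv:2610.04997.
- P. Rashidinejad, B. Zhu, C. Ma, J. Jiao and S. Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. *NeurIPS*.
- D. A. Spielman and S.-H. Teng (2004). Smoothed analysis of algorithms. *Journal of the ACM*.
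- X. Wang, Q. Cui and S. S. Du (2022). On gap-dependent bounds for offline reinforcement learning. *NeurIPS*.
- C.-Y. Wei, C.-W. Lee, M. Zhang and H. Luo (2021). Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*.
- T. Xie, N. Jiang, H. Wang, C. Xiong and Y. Bai (2021). Policy finetuning: bridging sample-efficient offline and online reinforcement learning. *NeurIPS*.
- Y. Yan, G. Li, Y. Chen and J. Fan (2022). Model-based reinforcement learning for offline zero-sum Markov games. arXiv:2206.04044.
- Y. Zhang, Y. Bai and N. Jiang (2023). Offline learning in Markov games with general function approximation. arXiv:2302.02571.
- Y. Zhang, C. Chen and N. Jiang (2026). Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738.
- H. Zhong, W. Xiong, J. Tan, L. Wang, T. Zhang, Z. Wang and Z. Yang (2022). Pessimistic minimax value iteration. arXiv:2202.07511.

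## A Proofs in Section 2

*Proof of Lemma 2.2.* It suffices to treat one stage game $Q$, whose entries lie in $[0,H]$. Let $I$ and $J$ be the supports of $\mu^*$ and $\nu^*$.

**(i)** We use strict complementarity (Bohnenblust et al., 1950; Goldman and Tucker, 1956): if no optimal strategy of the min player uses column $b$, then some optimal $\mu$ has $Q(\mu,b)>v$. By uniqueness, $Q(\mu^*,b)>v$ for all $b\notin J$.

Let $f(\mu)=\min_{\nu\le2\nu^*}Q(\mu,\nu)$. Then $f(\mu)\le Q(\mu,\nu^*)\le v$ and $f(\mu^*)=v$.

Suppose $f(\mu)=v$. Then $\nu^*$ minimizes the linear function $Q(\mu,\cdot)$ over $\{\nu\le2\nu^*\}$. This set contains a relative neighborhood of $\nu^*$ in the simplex on $J$, so $Q(\mu,b)=v$ for all $b\in J$. Hence $(1-x)\mu^*+x\mu$ is optimal for small $x>0$, and uniqueness gives $\mu=\mu^*$.

The simplex is a finite union of polytopes on which $f$ is affine. We can therefore choose $\Delta>0$ such that $v-f(\mu)\ge\Delta\,\mathrm{TV}(\mu,\mu^*)$ at all their vertices. Convexity of $\mathrm{TV}$ extends this inequality to every $\mu$. The min player is symmetric.

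**(ii)** Suppose $|J|>|I|$. Then there is a nonzero vector $y$, supported on $J$ and summing to zero, such that $Qy$ is constant on $I$. The constant is zero because $Q(\mu^*,y)=0$. For small $x>0$, the strategy $\nu^*+xy$ then violates Definition 2.1. By symmetry, $|I|=|J|$.

Now let $|I|\ge2$ and fix $a\in I$. Choose a nonzero $y$, supported on $J$ and summing to zero, such that $Qy$ is constant on $I\setminus\{a\}$. This imposes only $|J|-1$ linear constraints. Scale $y$ so that $\nu=\nu^*+y$ is a distribution.

Let $g$ be $(Qy)_a$ minus this constant. Then $|g|\le H\|y\|_1=2H\,\mathrm{TV}(\nu,\nu^*)$. For every $\mu'\le2\mu^*$,
$$Q(\mu',\nu)-v=Q(\mu'-\mu^*,y)=(\mu'(a)-\mu^*(a))\,g\le2H\mu^*(a)\,\mathrm{TV}(\nu,\nu^*).$$
Thus $\mu^*(a)\ge\Delta/(2H)$ for every $a\in I$, which gives $|I|\le2H/\Delta$. ∎

## B Proofs in Section 3

We prove Theorem 3.2. Set
$$S'=S-3,\qquad T=\lfloor H/4\rfloor,\qquad\lambda=2^{14}\epsilon/H^2,\qquad\alpha=48\lambda/C.$$
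The assumptions give $\lambda T\le1/2$, $\alpha\le\lambda\le1/2$ and $T\ge H/8$.

**The games.** The states are a hub $o=s_1$, two absorbing states $+$ and $-$, and test states $g_1,\dots,g_{S'}$. By default, the hub and the test states move to $o$, and the reward is
$$r_0(s)+\Delta\big(\mathbf 1\{b\ne1\}-\mathbf 1\{a\ne1\}\big).$$
Here $r_0(+)=3/4$, $r_0(-)=1/4$, and $r_0=1/2$ elsewhere. There are three exceptions to the default.

1. At step 1, the hub moves to a uniformly random state in $\{o,+,-\}$.
2. At the *entry steps* $h=2,4,\dots,2T$, the hub moves to a uniformly random test state with probability $1$ if $(a,b)=(2,2)$, and with probability $\lambda$ otherwise. With the remaining probability it stays at $o$.
3. At the *test steps* $h=3,5,\dots,2T+1$, state $g_i$ has a hidden parameter $\theta=\theta_{h,i}\in\{1,2\}$ and follows the table below.

At a test step, write $L=H-h\ge H/4$ and $\tau=6\Delta/L$, so that $\tau\le24\Delta/H\le1/4$. For the last column of the table, put $u=\frac12+V^*_{h+1}(o)$ and $\eta=V^*_{h+1}(o)-L/2$.

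| Action pair | Reward | Next state | $Q_h^*-u$ |
|---|---|---|---|
| $(1,1)$ | $\frac12-\Delta$ | $o$ | $-\Delta$ |
| $(1,2)$ | $\frac12$ | $o$ | $0$ |
| $(2,2)$ | $\frac12+\Delta$ | $o$ | $\Delta$ |
| $(2,1)$ | $\frac12$ | $+$ with probability $\frac12+(-1)^\theta\tau$, otherwise $-$ | $3(-1)^\theta\Delta-\eta$ |
| $(\theta,b)$ with $b\ge3$ | $\frac12+2\Delta$ | $o$ | $2\Delta$ |
| all others | $0$ | $-$ | $-\frac12-\frac L4-\eta$ |

**The exploration policy.** At the hub at entry steps, $\rho$ is uniform on $\{1,2\}^2$. At test states at test steps, it is $\rho^\alpha$ from (2). Everywhere else it plays $(1,1)$. It does not depend on the hidden parameters, and its dependence is at most $D$.

**Lemma B.1 (Equilibrium).** Each game has a unique pure NE with margin $\Delta$. It plays $(\theta_{h,i},\theta_{h,i})$ at $g_i$ at test step $h$, and $(1,1)$ elsewhere. Moreover, $|\eta|\le\Delta$ at every test step.

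*Proof.* Outside case 3, all pairs in row 1 and column 1 have the same transition law. So $(1,1)$ satisfies (1), whatever the continuation values are. In particular $V^*_{h+1}(+)=3L/4$ and $V^*_{h+1}(-)=L/4$, which gives the last column of the table.

Now use backward induction. If $|\eta|\le\Delta$, the table shows that $(\theta,\theta)$ satisfies (1). Then $V_h^*(g_i)=u\pm\Delta$, while $V_h^*(o)=u$. So the preceding entry step changes the value of the hub by at most $\lambda\Delta$, beyond its reward of $1/2$. At the last test step $\eta=0$. Hence $|\eta|\le T\lambda\Delta\le\Delta$ throughout. ∎

**Lemma B.2 (Coverage).** In each game, the concentrability is at most $C$.

*Proof.* Under $\rho$, each round leads to absorption with probability at most $\alpha^2$. So at every entry step, and at every step after $2T+1$, the hub has probability at least $\frac13(1-T\alpha^2)\ge\frac16$. At test steps it has probability at least $\frac16\cdot\frac34(1-\lambda)\ge\frac1{16}$.

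Thus $d_h^\rho(o,1,1)\ge1/24$ for all $h$. Also $d_h^\rho(\pm,1,1)\ge1/3$ for $h\ge2$. These three states contribute at most $24$ to the concentrability.

Test states are reachable only at test steps. There,
$$d_h^\rho(g_i,\theta,\theta)\ge\frac16\cdot\frac1{4S'}\cdot\frac\alpha2=\frac{\alpha}{48S'}.$$
No pair in $\Pi_1$ plays $(2,2)$ at the hub, so $\bar d_h(g_i)\le\lambda/S'$. The ratio is at most $48\lambda/\alpha=C$. ∎

Say that an output $(\hat\mu,\hat\nu)$ *misses* $(h,i)$ if $\hat\mu_h(\theta_{h,i}|g_i)\le1/2$. Let $M$ be the number of missed pairs, out of $S'T$.

**Lemma B.3 (Cost of a miss).** $\mathrm{Gap}(\hat\mu,\hat\nu)\ge\lambda HM/(192S')$.

*Proof.* Let $\nu$ play column 3 at the missed pairs and follow $\nu^*$ elsewhere. Telescoping gives
$$\mathrm{Gap}(\hat\mu,\hat\nu)\ge V_1^*(s_1)-V_1^{\hat\mu,\nu}(s_1)=\sum_h\mathbb E_{\hat\mu,\nu}\big[V_h^*(s_h)-Q_h^*(s_h,a_h,b_h)\big].$$
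Wherever $\nu$ follows $\nu^*$, the summand is nonnegative. At a missed pair, the table shows that its conditional expectation is at least
$$-\Delta-\tfrac12\cdot2\Delta+\tfrac12\Big(\tfrac12+\tfrac L4-\Delta\Big)=\tfrac L8+\tfrac14-\tfrac52\Delta\ge\tfrac H{32}.$$
Since $\nu$ plays column 1 at the hub, each $(h,g_i)$ is reached with probability at least $\frac13(1-\lambda)^T\lambda/S'\ge\lambda/(6S')$. Summing over the missed pairs proves the claim. ∎

*Proof of Theorem 3.2.* Take two parameter vectors that differ only at $(h,i)$. On the explored pairs, the two games differ only in the transition from $(h,g_i,2,1)$. A trajectory visits this tuple with probability at most $\alpha^2/(DS')$.

For $\tau\le1/4$, the KL divergence between Bernoulli laws with means $\frac12\pm\tau$ is $2\tau\log\frac{1+2\tau}{1-2\tau}\le16\tau^2$. By the chain rule, the KL divergence between the two dataset laws is at most
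$$\frac{16n\alpha^2\tau^2}{DS'}\le c'\,\frac{n\,\epsilon^2\Delta^2}{DC^2SH^6}$$
for an absolute constant $c'$. Here we used $S'\ge S/4$ and $\tau\le24\Delta/H$.

Choose $c=1/(8c')$. Pinsker's inequality then bounds the total variation distance by $1/4$. Every output misses $(h,i)$ under at least one of the two parameter vectors, so the two probabilities of a miss sum to at least $3/4$.

As in Assouad's method, draw all hidden parameters independently and uniformly. Then $\mathbb EM\ge\frac38S'T$. Since $M\le S'T$, we get $\mathbb P(M>S'T/8)\ge1/4$, and the same bound holds for some fixed parameter vector. On this event, Lemma B.3 gives
$$\mathrm{Gap}>\frac{\lambda HT}{1536}\ge\frac{\lambda H^2}{12288}>\epsilon.$$
Lemmas B.1 and B.2 verify the remaining claims. ∎

## C Proofs in Sections 4.1 and 4.2

Write $m_h=\frac n2d_h^\rho$ for the expected counts in one half of the data.

**Lemma C.1 (Concentration).** With probability at least $1-\delta$, the following hold for all $h,s,a,b$.

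(a) Each count $X$ among $N_h^0(s,a,b)$, $N_h^0(s,a)$, $N_h^0(s,b)$ and $N_h^1(s,a,b)$ satisfies $\frac12\mathbb EX-\iota\le X\le2\mathbb EX+\iota$.

(b) $\big|\hat r_h+\hat P_h\hat V_{h+1}-r_h-P_h\hat V_{h+1}\big|(s,a,b)\le\beta_h(s,a,b)$.

*Proof.* Each count is binomial, so $\mathbb Ee^X\le e^{2\mathbb EX}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. By Markov's inequality and a union bound, (a) fails with probability at most $8HSABe^{-\iota}$. When (a) holds,
$$\tfrac14N_h^0-2\iota\le\tfrac12m_h-\iota\le N_h^1$$
at every tuple, so $N_h\le N_h^1$.

For (b), generate the second half as follows. Attach to each $(h,s,a,b)$ an independent infinite list of i.i.d. next states, and let the $j$th visit use the $j$th entry. Consider an idealized algorithm that reads the first $N_h(s,a,b)$ entries of each list, and the true reward if $N_h(s,a,b)\ge1$. It agrees with Algorithm 1 when (a) holds.

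Condition on the first half. In the idealized algorithm, $\hat V_{h+1}$ depends only on the lists at steps after $h$, so it is independent of the lists at step $h$. If $N_h(s,a,b)\ge1$, Hoeffding's inequality bounds the error by $H\sqrt{\iota/N_h(s,a,b)}$, except with probability $2e^{-\iota}$. The error is always at most $H$. The total failure probability is at most $10HSABe^{-\iota}=\delta$. ∎

From now on, fix a dataset for which (a) and (b) hold. Define the charge paid by the NE at $(h,s)$ as
$$\ell_h(s)=\sum_a\mu_h^*(a|s)p_h(s,a)+\sum_b\nu_h^*(b|s)q_h(s,b).$$

**Lemma C.2 (Size of the bonus).** $\bar d_h(s)\,\ell_h(s)\le64\,kCH\sqrt{D\iota\,d_h^\rho(s)/n}$.

*Proof.* We omit the index $h$. By (a), $N(s,a,b)\ge m(s,a,b)/8-4\iota$. This is at least $m(s,a,b)/16$ when $m(s,a,b)\ge64\iota$. Using $\beta\le H$ in the other case, we obtain
$$\beta(s,a,b)\le8H\sqrt{\iota/m(s,a,b)}.\tag{4}$$

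We claim that, whenever $m(s,a)>0$,
$$p(s,a)\le\frac{8H\sqrt{8D\iota\,m(s)}}{m(s,a)}.\tag{5}$$
If $m(s,a)<8\iota$, then $m(s,a)\le\sqrt{8\iota\,m(s)}$, and (5) follows from $p\le H$.

Otherwise, take any $b$ with $N^0(s,b)\ge N^0(s,a)$. By (a), $2m(s,b)+\iota\ge m(s,a)/2-\iota$, so $m(s,b)\ge m(s,a)/8$. The definition of $D$ gives
$$m(s,a,b)\ge\frac{m(s,a)\,m(s,b)}{D\,m(s)}\ge\frac{m(s,a)^2}{8D\,m(s)}.$$
Now (5) follows from (4).

Summing the inequality that defines $C$ over $b$ gives $\bar d(s)\mu^*(a|s)\le2C\,m(s,a)/n$. Together with (5), this yields
$$\bar d(s)\,\mu^*(a|s)\,p(s,a)\le32\,CH\sqrt{D\iota\,d^\rho(s)/n}.$$
At most $k$ rows contribute. The columns are symmetric. ∎

To propagate the errors, set $W_{H+1}=0$ and
$$W_h(s)=2\ell_h(s)+\max\Big\{\max_a(P_hW_{h+1})(s,a,\nu_h^*),\ \max_b(P_hW_{h+1})(s,\mu_h^*,b)\Big\},\tag{6}$$
where a strategy in place of an action denotes the expectation under that strategy at $s$.

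The maximizers in (6) define a pair in $\Pi_1$, under which $W_1(s_1)$ is the expected sum of the $2\ell_h(s_h)$. Lemma C.2 and $\sum_s\sqrt{d_h^\rho(s)}\le\sqrt S$ therefore give
$$W_1(s_1)\le2\sum_{h,s}\bar d_h(s)\,\ell_h(s)\le128\,kCH^2\sqrt{DS\iota/n}.\tag{7}$$

**Lemma C.3 (Error at one state).** For all $h$ and $s$:

(i) $|\hat V_h(s)-V_h^*(s)|\le W_h(s)$.

(ii) $\mathrm{TV}(\hat\mu_h(s),\mu_h^*(s))$ and $\mathrm{TV}(\hat\nu_h(s),\nu_h^*(s))$ are at most $3W_h(s)/\Delta$.

(iii) If the NE is pure and $W_h(s)<\Delta/2$, then the output equals $\pi^*$ at $(h,s)$.

*Proof.* We use backward induction on (i), which is trivial at step $H+1$. Fix $(h,s)$ and omit it from the notation. Let $Q$ be the stage game and $v$ its value. Let $Z=P_hW_{h+1}\ge0$, and let $z$ be the maximum in (6). Thus $W=2p(\mu^*)+2q(\nu^*)+z$.

Lemma C.1(b), inequality (3) and the induction hypothesis give
$$Q(a,b)-Z(a,b)-2p(a)\ \le\ \tilde Q(a,b)\ \le\ Q(a,b)+Z(a,b)+2q(b).\tag{8}$$

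(i) The value $\tilde v$ of $\tilde Q$ satisfies
$$\tilde v\ge\min_b\tilde Q(\mu^*,b)\ge v-z-2p(\mu^*)\ge v-W.$$
Symmetrically, $\tilde v\le v+W$. Clipping does not increase the distance to $v$.

(ii) Let $\nu\le2\nu^*$. Since $Z$ and $q$ are nonnegative, $Z(\hat\mu,\nu)\le2z$ and $q(\nu)\le2q(\nu^*)$. By (8),
$$Q(\hat\mu,\nu)\ge\tilde Q(\hat\mu,\nu)-2z-4q(\nu^*)\ge\tilde v-2W\ge v-3W.$$
Definition 2.1 now gives $\Delta\,\mathrm{TV}(\hat\mu,\mu^*)\le3W$. The min player is symmetric.

(iii) By (8), $|\tilde Q(a^*,b^*)-v|\le W$. Also $\tilde Q(a,b^*)\le v-\Delta+W$ for $a\ne a^*$, and $\tilde Q(a^*,b)\ge v+\Delta-W$ for $b\ne b^*$. So $(a^*,b^*)$ satisfies (1) in $\tilde Q$ with margin $\Delta-2W>0$, and it is the only NE of $\tilde Q$. ∎

*Proof of Theorems 4.1 and 4.4.* Let $\nu$ be a Markov best response to $\hat\mu$. Couple the trajectories of $(\mu^*,\nu)$ and $(\hat\mu,\nu)$ so that they coincide until the max player's actions first differ, using a maximal coupling of these actions at each step. Let $\mathcal E$ be the event that they ever differ. Then
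$$V_1^*(s_1)-V_1^{\hat\mu,\nu}(s_1)\le V_1^{\mu^*,\nu}(s_1)-V_1^{\hat\mu,\nu}(s_1)\le H\,\mathbb P(\mathcal E).$$

By (6), $W_h(s_h)$ is a nonnegative supermartingale under $(\mu^*,\nu)$. Lemma C.3(ii) gives
$$\mathbb P(\mathcal E)\le\frac3\Delta\sum_h\mathbb E_{\mu^*,\nu}W_h(s_h)\le\frac{3H\,W_1(s_1)}\Delta.$$
If the NE is pure, Lemma C.3(iii) and the maximal inequality for nonnegative supermartingales give instead
$$\mathbb P(\mathcal E)\le\mathbb P_{\mu^*,\nu}\Big(\max_hW_h(s_h)\ge\Delta/2\Big)\le\frac{2W_1(s_1)}\Delta.$$

The same bounds hold for the min player. So the gap is at most $6H^2W_1(s_1)/\Delta$ in general, and at most $4HW_1(s_1)/\Delta$ for a pure NE. Substituting (7) proves both theorems. ∎

## D Proofs in Section 4.3

**Lemma D.1 (Smoothed margin).** Let $Q$ be uniform on an axis-parallel cube of side $\sigma\le1$ inside $[0,H]^{A\times B}$, and let $K=A+B$. Then $Q$ almost surely has a unique NE. With probability at least $1-\delta$, it has margin $(\sigma\delta)^3/(400H^2K^{14})$.

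*Proof.* Let $\Lambda=AB/\sigma$. For any fixed matrix $U$,
$$\mathrm{TV}\big(\mathrm{law}(Q),\mathrm{law}(Q+U)\big)\le\Lambda\|U\|_\infty,\tag{9}$$
where $\|\cdot\|_\infty$ is the largest absolute entry. Let $E^a$ and $E_b$ be the indicator matrices of row $a$ and column $b$. We state each step for one player; the other follows by considering $-Q^\top$.

**Step 1: the NE moves little under small perturbations.** Fix $b$ and $\xi>0$, and define
$$F(Q)=\frac{\mathrm{val}(Q+\xi E_b)-\mathrm{val}(Q)}{\xi}\in[0,1].$$
Suppose $\|Q'-Q\|_\infty\le t$ and $\nu'$ is optimal in $Q'$. Playing $\nu'$ shows that, for every real $x$,
$$\mathrm{val}(Q+xE_b)\le\mathrm{val}(Q)+2t+x\nu'(b).$$
Taking $x=\pm\xi$ gives
$$F(Q)-2t/\xi\le\nu'(b)\le F(Q-\xi E_b)+2t/\xi.\tag{10}$$

The case $t=0$ shows that $F(Q-\xi E_b)-F(Q)\ge0$. By (9), the mean of this difference is at most $\Lambda\xi$. Letting $\xi\to0$ with $t=0$ shows that all optimal strategies of $Q$ almost surely agree at $b$. So the NE is almost surely unique. The argument applies to any cube, so the matrices with several equilibria form a null set.

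Now set
$$\gamma=\frac{\delta}{28K^3H\Lambda},\qquad\xi=\frac{\delta\gamma}{4K\Lambda},\qquad t=\frac{\gamma\xi}8.$$
By Markov's inequality, the interval in (10) has length at most $\gamma$, except with probability $2\Lambda\xi/\gamma$. Take a union bound over the $K$ actions. With probability at least $1-\delta/2$, every NE of every matrix within distance $t$ of $Q$ is coordinatewise within $\gamma$ of $(\mu^*,\nu^*)$.

**Step 2: no equilibrium probability is tiny.** Fix $b\ne b'$. Let $\mathcal F$ be the set of matrices in the cube that have a unique NE with $0<\nu^*(b)\le\gamma$ and $\nu^*(b')\ge1/B$. Consider the linear map
$$T_x(Q)=Q\big(I-x(e_b-e_{b'})\mathbf 1^\top\big).$$
It preserves volume because $\mathbf 1^\top(e_b-e_{b'})=0$.

Let $Q\in\mathcal F$ and $0\le x\le x_0:=1/(2H\Lambda)$. Since $x_0\le1/B$, the vector $\nu_x=\nu^*+x(e_b-e_{b'})$ is a distribution supported within the support of $\nu^*$. We have $T_x(Q)\nu_x=Q\nu^*$. Also, $\mu^{*\top}T_x(Q)$ differs from $\mu^{*\top}Q$ by a constant vector. Hence $(\mu^*,\nu_x)$ is an NE of $T_x(Q)$, and $\nu_x(b)\in(x,x+\gamma]$.

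It follows that the sets $T_{j\gamma}(\mathcal F)$, for integers $0\le j\le x_0/\gamma$, are disjoint up to null sets. They all lie in a cube of side $\sigma+2x_0H=\sigma(1+1/(AB))$, whose volume is at most $e$ times that of the original cube. Therefore
$$\mathbb P(\mathcal F)\le e\gamma/x_0\le6H\Lambda\gamma.$$

If $0<\nu^*(b)\le\gamma<1/B$, then some other column has probability at least $1/B$. So the NE of $Q$ has a coordinate in $(0,\gamma]$ with probability at most $6K^2H\Lambda\gamma$. By (9) and $t\le\gamma$, the corresponding probability for each of $Q+tE^a$ and $Q-tE_b$ is at most $7K^2H\Lambda\gamma$. Thus, with probability at least $1-\delta/2$, all these $K+1$ matrices have unique equilibria with no coordinate in $(0,\gamma]$.

**Step 3: the margin.** Assume the events of Steps 1 and 2. Let $(\mu^a,\nu^a)$ be the NE of $Q+tE^a$. It is within $\gamma$ of $(\mu^*,\nu^*)$, and neither pair has a coordinate in $(0,\gamma]$. So the two pairs have the same supports, and $\nu^a\le2\nu^*$.

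Adding a constant to a row does not change the min player's best responses. Hence $\nu^*$ is a best response to $\mu^a$ in $Q$. Also $\mu^a$ is a best response to $\nu^*$, since it has the same support as $\mu^*$. By uniqueness, $\mu^a=\mu^*$. For every $\mu$ we therefore have
$$Q(\mu,\nu^a)+t\mu(a)\le Q(\mu^*,\nu^a)+t\mu^*(a)=v+t\mu^*(a).$$

Choose $a$ with $\mu(a)-\mu^*(a)\ge\mathrm{TV}(\mu,\mu^*)/K$. This proves the first inequality of Definition 2.1 with $\Delta=t/K$. The second follows in the same way from the matrices $Q-tE_b$. Finally, $\Lambda\le K^2/(4\sigma)$ gives
$$\frac tK=\frac{\delta^3}{32\cdot28^2K^8H^2\Lambda^3}\ge\frac{(\sigma\delta)^3}{400H^2K^{14}}.\qquad∎$$

*Proof of Theorem 4.5.* Condition on the rewards after step $h$. Each stage game at step $h$ is then uniform on a cube of side $\sigma$ inside $[0,H]^{A\times B}$. Apply Lemma D.1 with failure probability $\delta/(SH)$, and take a union bound over $(h,s)$. This gives the stated margin.

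Every transition probability is at least $\sigma/S$, so $C\le SC_0/\sigma$ for every $\rho$. Theorem 4.1 with $k\le A+B$ gives the sample complexity. ∎

The same conditioning shows that, for any fixed transitions, almost every reward function gives a unique NE. Almost every transition kernel is positive, so almost every game is regular.
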